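# A Short Convergence Proof for the Lagrangian Penalization Splitting Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the theorem of Molinari and Peypouquet on the weak convergence of their Lagrangian penalization splitting algorithm in Hilbert spaces. As in the original statement, a saddle point is assumed to exist, the errors are summable, and the step sizes and the relaxation parameter of the linear constraint satisfy explicit bounds. The proof consists of one subgradient inequality, one identity between norms, and a monotonicity argument for the penalization parameter. It needs neither Lipschitz continuity of the penalization function nor an upper bound on the corresponding relaxation parameter. Under the analogous hypotheses, it also proves the monotone operator version of the theorem, without the assumption that the constraint space is finite dimensional.

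**Keywords** Convex programming · Forward–backward · Lagrange multipliers · Exact penalization

**Mathematics Subject Classification** 49M37 · 90C25

## 1 Introduction

This note deals with the Lagrangian Penalization Splitting Algorithm (LaPSA) of Molinari and Peypouquet [1]. The method minimizes $f(x)+g(y)$ subject to $Ax+By\in C$, where $f$ and $g$ are convex, $f$ is smooth, and $C$ is the zero set of a convex function $p\ge0$. The main result of [1] states that, if a saddle point of the Lagrangian exists and the parameters are suitably chosen, the iterates converge weakly to one.

LaPSA descends from the predictor–corrector method of Chen and Teboulle [2] and its combination with penalization by Frankel and Peypouquet [3]; see [4] for another extension to nonlinear constraints. For linear constraints, the method of [2] is well understood. It is a hybrid proximal extragradient method [5, 6], a linearized method of multipliers [7, 8], and a proximal point algorithm in a suitable metric [9]. For LaPSA itself, the only proof we know is the one in [1]. It adds seven inequalities, one for each sub-step, and treats the penalization parameter like any other multiplier, controlling its prediction error by the Lipschitz constant of $p$. A second summation, together with the convergence of the Lagrangian values, then identifies the cluster points.

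Our proof rests on two ideas:

– *One inequality, used twice.* The primal step produces an approximate subgradient of the Lagrangian. Tested at a solution, this gives the energy estimate. Tested at an arbitrary point, it identifies the cluster points. The identity behind the energy estimate is that of Solodov and Svaiter [6], and the reading of a forward step as an approximate backward step can be found in [10].

– *The penalization parameter stays out of the energy.* This parameter is non-decreasing, and once it exceeds an optimal value, its increments have the favorable sign in the energy estimate. It is therefore bounded, and its whole contribution is a summable error. No prediction error has to be estimated for it. The principle is familiar from modified subgradient methods [11, 12]; see also [13] for primal-dual penalty methods. Our contribution is to use it in place of the corresponding part of the analysis in [1].

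Section 2 contains the theorem and its complete proof. Section 3, which is not needed for Sect. 2, applies the same argument to monotone operators. Section 4 concludes.

## 2 Potential Setting

Throughout, $X,Y,Z$ are real Hilbert spaces, and $A:X\to Z$ and $B:Y\to Z$ are bounded linear operators. The function $f:X\to\mathbb R$ is convex with $L$-Lipschitz gradient, $g:Y\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower-semicontinuous, and $p:Z\to\mathbb R_+$ is convex and continuous. For $u=(x,y,z)\in U:=X\times Y\times Z$, put

$$F(u)=f(x)+g(y),\qquad Ku=Ax+By-z .$$

We call $u$ *feasible* if $Ku=0$ and $p(z)=0$. The problem is to minimize $F$ over the feasible points, and its Lagrangian is

$$\mathcal L(u,v)=F(u)+\langle\mu,Ku\rangle+\nu\,p(z),\qquad v=(\mu,\nu)\in Z\times\mathbb R .$$

Let $\mathcal S$ be the set of saddle points $\bar w=(\bar u,\bar v)$ of $\mathcal L$. Since $F$ is proper and $\mathcal L$ is affine in $v$,

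$$\bar w\in\mathcal S\iff \bar u\text{ is feasible and }F(\bar u)\le\mathcal L(u,\bar v)\ \text{ for all }u\in U. \tag{1}$$

As in [1], we assume that $\mathcal S\neq\emptyset$.

### 2.1 The Algorithm and Main Result

Recall that $\xi\in\partial_\varepsilon\Phi(a)$ means that $\Phi(a)\le\Phi(b)+\langle\xi,a-b\rangle+\varepsilon$ for all $b$. Fix step sizes $\lambda_k>0$, tolerances $\alpha_k,\beta_k\ge0$, and relaxation parameters $\gamma,\delta>0$. Starting from $w_0=(u_0,\mu_0,\nu_0)\in U\times Z\times\mathbb R_+$, the iterates $w_k=(u_k,v_k)$ are defined as follows.

**LaPSA.** For $k\ge0$:

(A) *Prediction:* $\ \tilde\mu_{k+1}=\mu_k+\gamma\lambda_kKu_k$ and $\tilde\nu_{k+1}=\nu_k+\delta\lambda_kp(z_k)$.

(B) *Primal update:* find $u_{k+1}$ such that $d_k:=(u_k-u_{k+1})/\lambda_k$ satisfies

$$d_k-K^*\tilde\mu_{k+1}\in\{\nabla f(x_k)\}\times\partial_{\alpha_k}g(y_{k+1})\times\tilde\nu_{k+1}\,\partial_{\beta_k}p(z_{k+1}).$$

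(C) *Correction:* $\ \mu_{k+1}=\mu_k+\gamma\lambda_kKu_{k+1}$ and $\nu_{k+1}=\nu_k+\delta\lambda_kp(z_{k+1})$.

Since $K^*\mu=(A^*\mu,B^*\mu,-\mu)$, the components of (B) are steps (B1)–(B3) of [1]. The last one has been multiplied by $\tilde\nu_{k+1}$, so that it also makes sense when this number is zero.

**Hypothesis (H):**

(H1) The sums $a=\sum_k\alpha_k$ and $b=\sum_k\beta_k$ are finite.

(H2) There are constants such that $0<\lambda\le\lambda_k\le\Lambda$ for all large $k$, and

$$\kappa:=\max\left\{\Lambda L+3\gamma\Lambda^2\|A\|^2,\ 3\gamma\Lambda^2\|B\|^2,\ 3\gamma\Lambda^2\right\}<1 .$$

**Theorem 2.1** *Assume that $\mathcal S\ne\emptyset$ and that Hypothesis* **(H)** *holds. For every $\delta>0$ and every $w_0\in U\times Z\times\mathbb R_+$, any sequence $(w_k)$ generated by LaPSA converges weakly to a point of $\mathcal S$.*

Condition (H2) is a rewriting of conditions (H2)(i)–(ii) of [1]. That paper also requires $p$ to be $L_p$-Lipschitz and $\delta<\Delta:=\sqrt{1-3\gamma\Lambda^2}/(\Lambda L_p)$. Hence Theorem 2.1 contains [1, Theorem 2.1].

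### 2.2 Convergence Analysis

After discarding finitely many iterations, we may assume that $\lambda_k\in[\lambda,\Lambda]$ for all $k$. From (H2) and $\|Ku\|^2\le3(\|A\|^2\|x\|^2+\|B\|^2\|y\|^2+\|z\|^2)$, we get

$$\lambda_kL\|x\|^2+\gamma\lambda_k^2\|Ku\|^2\le\kappa\|u\|^2\qquad\text{for all }u\in U. \tag{2}$$

The sequence $(\nu_k)$ is nonnegative and non-decreasing. For $k\ge1$, we have $\tilde\nu_{k+1}=\nu_k+\frac{\lambda_k}{\lambda_{k-1}}(\nu_k-\nu_{k-1})$, and so

$$\nu_k\le\tilde\nu_{k+1}\le\rho\,\nu_k,\qquad\text{where }\rho=1+\Lambda/\lambda. \tag{3}$$

We write $s=(u,\mu)$ and use the Hilbert norms $\|s\|^2=\|u\|^2+\gamma^{-1}\|\mu\|^2$ and $\|w\|^2=\|s\|^2+\nu^2$. Finally, set

$$\varepsilon_k=\tfrac L2\|x_{k+1}-x_k\|^2+\alpha_k+\tilde\nu_{k+1}\beta_k,\qquad R_k=(1-\kappa)\|u_{k+1}-u_k\|^2+\gamma\lambda^2\|Ku_k\|^2 .$$

**Lemma 2.1** *Let Hypothesis* **(H)** *hold and let $k\ge1$. For every $u\in U$,*

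$$\mathcal L(u_{k+1},\tilde v_{k+1})\le\mathcal L(u,\tilde v_{k+1})+\langle d_k,u_{k+1}-u\rangle+\varepsilon_k. \tag{4}$$

*For every $\bar w\in\mathcal S$, the numbers $h_k=\|s_k-\bar s\|^2$ satisfy*

$$h_{k+1}+R_k+\tfrac2\delta(\nu_k-\bar\nu)(\nu_{k+1}-\nu_k)\le h_k+2\Lambda(\alpha_k+\rho\,\nu_k\beta_k). \tag{5}$$

*Proof* Since $f$ is convex and $\nabla f$ is $L$-Lipschitz,

$$f(x_{k+1})\le f(x)+\langle\nabla f(x_k),x_{k+1}-x\rangle+\tfrac L2\|x_{k+1}-x_k\|^2\qquad\text{for all }x\in X.$$

The three components in (B) are thus approximate subgradients of $f$, $g$ and $\tilde\nu_{k+1}p$ at $x_{k+1}$, $y_{k+1}$ and $z_{k+1}$, and their tolerances add up to $\varepsilon_k$. Adding the linear function $\langle\tilde\mu_{k+1},K\,\cdot\,\rangle$, we obtain (4).

Now take $u=\bar u$ in (4). By (1), we have $\mathcal L(\bar u,\tilde v_{k+1})=F(\bar u)\le\mathcal L(u_{k+1},\bar v)$. Therefore,

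$$\langle\tilde\mu_{k+1}-\bar\mu,Ku_{k+1}\rangle+(\tilde\nu_{k+1}-\bar\nu)\,p(z_{k+1})\le\langle d_k,u_{k+1}-\bar u\rangle+\varepsilon_k. \tag{6}$$

Put $\tilde s=(u_{k+1},\tilde\mu_{k+1})$. Multiply (6) by $2\lambda_k$, and use (C) to express $Ku_{k+1}$ and $p(z_{k+1})$ as increments of the multipliers. This gives

$$
\begin{aligned}
\tfrac2\delta(\tilde\nu_{k+1}-\bar\nu)(\nu_{k+1}-\nu_k)-2\lambda_k\varepsilon_k&\le2\langle s_k-s_{k+1},\tilde s-\bar s\rangle\\
&=h_k-h_{k+1}-\|s_k-\tilde s\|^2+\|s_{k+1}-\tilde s\|^2 .
\end{aligned}
$$

By (A) and (C),

$$\|s_k-\tilde s\|^2=\|u_{k+1}-u_k\|^2+\gamma\lambda_k^2\|Ku_k\|^2,\qquad\|s_{k+1}-\tilde s\|^2=\gamma\lambda_k^2\|K(u_{k+1}-u_k)\|^2 .$$

Inequality (2), applied to $u_{k+1}-u_k$, then yields

$$2\lambda_k\varepsilon_k-\|s_k-\tilde s\|^2+\|s_{k+1}-\tilde s\|^2\le-R_k+2\Lambda(\alpha_k+\tilde\nu_{k+1}\beta_k),$$

and (5) follows from (3), because $\nu_{k+1}-\nu_k\ge0$. □

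The next proposition exploits the monotonicity of $(\nu_k)$.

**Proposition 2.1** *Assume that $\mathcal S\ne\emptyset$ and that Hypothesis* **(H)** *holds. Then:*

(i) *$(\nu_k)$ converges to a finite limit $\nu_\infty$;*

(ii) *$\lim_k\|w_k-\bar w\|$ exists and is finite for every $\bar w\in\mathcal S$;*

(iii) *$Ku_k$, $p(z_k)$, $u_{k+1}-u_k$, $\tilde v_{k+1}-v_k$, $d_k$ and $\varepsilon_k$ all converge strongly to zero.*

*Proof* Fix $\bar w\in\mathcal S$ and $n>m\ge1$. Sum (5) over $m\le k<n$, and use $\nu_m\le\nu_k\le\nu_n$, to obtain

$$\tfrac2\delta(\nu_m-\bar\nu)(\nu_n-\nu_m)\le h_m+2\Lambda(a+\rho\,b\,\nu_n).$$

Suppose that $\nu_n\to+\infty$. Dividing by $\nu_n$ and letting $n\to\infty$, we find $\nu_m\le\bar\nu+\delta\Lambda\rho b$ for every $m\ge 1$, which is a contradiction. This proves (i).

It follows that

$$e_k=2\Lambda(\alpha_k+\rho\,\nu_\infty\beta_k)+\tfrac2\delta|\bar\nu|(\nu_{k+1}-\nu_k)$$

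is summable, and (5) gives $h_{k+1}+R_k\le h_k+e_k$. The nonnegative quantity $h_k+\sum_{j\ge k}e_j$ therefore decreases by at least $R_k$ at each step. Hence $(h_k)$ converges and $R_k\to0$. Together with (i), the first fact gives (ii). The second gives $Ku_k\to0$ and $u_{k+1}-u_k\to0$, while $p(z_k)\to0$ by (C) and (i). The remaining limits in (iii) follow from the definitions, (H1) and (3). □

*Proof of Theorem 2.1.* By Proposition 2.1, $(w_k)$ is bounded. Let $w_{k_j}\rightharpoonup w^\infty$. By (iii), we also have $(u_{k_j+1},\tilde v_{k_j+1})\rightharpoonup w^\infty$. Moreover, $u^\infty$ is feasible, since $K$ is weakly continuous and $p$ is weakly lower-semicontinuous.

Fix $u\in U$ with $F(u)<+\infty$. Again by (iii), the left-hand side of (4) is $F(u_{k+1})+o(1)$, and the right-hand side tends to $\mathcal L(u,v^\infty)$ along $(k_j)$. Weak lower semicontinuity gives

$$F(u^\infty)\le\liminf_jF(u_{k_j+1})\le\mathcal L(u,v^\infty),$$

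so $w^\infty\in\mathcal S$ by (1).

We finish with Opial's argument [14]. If $w$ and $w'$ are weak cluster points, both lie in $\mathcal S$, so (ii) shows that $\langle w_k,w-w'\rangle$ converges. Its limit equals both $\langle w,w-w'\rangle$ and $\langle w',w-w'\rangle$, whence $w=w'$. The bounded sequence $(w_k)$ has a single weak cluster point, and converges weakly to it. □

*Remark 1* The proof covers two points of the statement in [1] that the estimates given there do not reach as printed. First, for $\lambda_k=\Lambda$, the coefficient of $\|z_{k+1}-z_k\|^2$ in [1, Lemma 2.1] equals $\Lambda^2L_p^2(\Delta^2-\delta)$. This is positive only for $\delta<\Delta^2$, whereas the hypothesis allows $\delta<\Delta$. Second, step (B3) of [1] produces the error $\tilde\nu_{k+1}\beta_k$, rather than the $\beta_k$ used in its Appendix B, and this error is not summable a priori. Proposition 2.1(i) takes care of both points.

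## 3 Maximal Monotone Operator Setting

We keep $K$ and $p$, and replace $\nabla f$ and $\partial g$ by maximally monotone operators $M:X\to X$ and $N:Y\rightrightarrows Y$. The operator $M$ is assumed to be $\theta$-cocoercive for some $\theta>0$, that is, $\langle Mx-Mx',x-x'\rangle\ge\theta\|Mx-Mx'\|^2$ for all $x,x'$. Define

$$T_\nu u=\{Mx\}\times Ny\times\partial(\nu p)(z),\qquad\mathcal S_{\mathcal M}=\{w:\ u\text{ is feasible and }-K^*\mu\in T_\nu u\}.$$

The set $\mathcal S_{\mathcal M}$ is the solution set of [1, Eq. (11)]. We use two standard facts [15]: the subdifferential of a proper, convex, lower-semicontinuous function is maximally monotone, and so is a finite product of maximally monotone operators. Thus $T_\nu$ is maximally monotone for $\nu\ge0$.

### 3.1 The Algorithm and Main Result

The enlargement $N_\varepsilon(y)$ of [16] consists of those $\eta$ such that $\langle\eta-\eta',y-y'\rangle\ge-\varepsilon$ whenever $\eta'\in Ny'$. The algorithm LaPSA' of [1] keeps steps (A) and (C), and replaces (B) by

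$$d_k-K^*\tilde\mu_{k+1}\in\{Mx_k\}\times N_{\alpha_k}(y_{k+1})\times\tilde\nu_{k+1}\,\partial_{\beta_k}p(z_{k+1}). \tag{B'}$$

In this section we set $L=1/(2\theta)$ and keep the notation of Sect. 2.2. With this value of $L$, condition (H2) is equivalent to (H2')(i)–(ii) of [1].

**Theorem 3.1** *Assume that $\mathcal S_{\mathcal M}\ne\emptyset$ and that Hypothesis* **(H)** *holds with $L=1/(2\theta)$. For every $\delta>0$ and every $w_0\in U\times Z\times\mathbb R_+$, any sequence $(w_k)$ generated by LaPSA' converges weakly to a point of $\mathcal S_{\mathcal M}$.*

This contains [1, Theorem 3.1], where $Z$ is also required to be finite dimensional.

### 3.2 Convergence Analysis

Only inequality (4) needs a substitute.

**Lemma 3.1** *For every $\nu\in\mathbb R$, $u\in U$ and $u^*\in T_\nu u$,*

$$\langle d_k-K^*\tilde\mu_{k+1}-u^*,\,u_{k+1}-u\rangle\ge(\tilde\nu_{k+1}-\nu)\big(p(z_{k+1})-p(z)\big)-\varepsilon_k. \tag{7}$$

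*Proof* Split the left-hand side into the three components of (B'). The first is

$$\langle Mx_k-Mx,x_{k+1}-x\rangle\ge\theta\|Mx_k-Mx\|^2+\langle Mx_k-Mx,x_{k+1}-x_k\rangle\ge-\tfrac1{4\theta}\|x_{k+1}-x_k\|^2 .$$

The second is at least $-\alpha_k$, by the definition of $N_{\alpha_k}$. By the subgradient inequalities at $z_{k+1}$ and at $z$, the third is at least

$$\tilde\nu_{k+1}\big(p(z_{k+1})-p(z)-\beta_k\big)-\nu\big(p(z_{k+1})-p(z)\big).$$

The three bounds add up to (7). □

*Proof of Theorem 3.1.* For $\bar w\in\mathcal S_{\mathcal M}$, inequality (7) with $(\nu,u,u^*)=(\bar\nu,\bar u,-K^*\bar\mu)$ is exactly (6). Estimate (5) and Proposition 2.1 were deduced from (6), (A), (C) and **(H)** alone, so they hold with $\mathcal S_{\mathcal M}$ in place of $\mathcal S$.

Let $w_{k_j}\rightharpoonup w^\infty$. As before, $u^\infty$ is feasible and $(u_{k_j+1},\tilde v_{k_j+1})\rightharpoonup w^\infty$, with $\nu^\infty=\nu_\infty\ge0$. Apply (7) with $\nu=\nu_\infty$ and any $u^*\in T_{\nu_\infty}u$. The right-hand side tends to zero. On the left, $K(u_{k+1}-u)$ converges *strongly* to $-Ku=K(u^\infty-u)$, so we may pass to the limit in $\langle\tilde\mu_{k_j+1},K(u_{k_j+1}-u)\rangle$. This is a standard device for primal-dual inclusions (compare [17]). We obtain

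$$\langle-K^*\mu^\infty-u^*,\,u^\infty-u\rangle\ge0 .$$

By maximality, $-K^*\mu^\infty\in T_{\nu_\infty}u^\infty$, that is, $w^\infty\in\mathcal S_{\mathcal M}$. The last paragraph of the proof of Theorem 2.1 completes the argument. □

## 4 Conclusions

The penalization parameter of LaPSA is updated like a Lagrange multiplier, but it is simpler to analyze as a monotone sequence. Once it is known to be bounded, what remains is the usual Fejér argument for a linear constraint. This proves the weak convergence theorems [1, Theorems 2.1 and 3.1] without the Lipschitz assumption on $p$, the upper bound on $\delta$, or the restriction on the dimension of $Z$. We have not revisited the convergence rates or the alternative error criterion of [1].
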